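\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bhX}{\hat{\mathbf{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

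\title{The Exact Price of Removing the Induced Correlation\\
in Omnibus Joint Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Omnibus embedding places $m$ networks in one coordinate system and, in doing so, correlates them. Earlier work tunes the Omnibus weights to lower this induced correlation. We show that it can be removed completely, and we determine the exact cost of lowering it. For arbitrary real weights, we find the signal strength at which the embedding begins to detect a latent direction of a balanced random dot product graph, and the accuracy with which that direction is estimated. We then optimize over all weights with a given mean induced correlation $\bar\fr$. For every $m$ and every positive definite inherent correlation matrix the optimum is explicit, the same weights attain it at every signal strength, and we identify all the optimizers. For independent graphs, the best effective sample size is asymptotic to $m/(2-\bar\fr)$. With no induced correlation it is exactly $m/2+m/(1+\sqrt{8m-7})$, attained by the matrix with blocks $\bA^{(s)}+\bA^{(t)}-\bar\bA$. When the inherent correlation is flat, the classical Omnibus matrix lies on the optimal frontier and is strictly more accurate than every other weighted Omnibus (WOMNI) matrix. We also solve the correlation--to--OMNI problem over real weights in closed form. The main tool is a sharp extremal inequality for the matrix Dyson equation.
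\end{abstract}

\section{Introduction}

A joint embedding of several networks on one vertex set has two purposes. It should pool the networks, so that structure too faint to see in one of them becomes visible. It should also keep them distinct, so that they can be compared afterwards. The Omnibus (OMNI) embedding of Levin et al.\ \cite{levin} addresses both with a single eigendecomposition, which returns one point cloud per network and needs no subsequent alignment.

Pantazis et al.\ \cite{importance} showed that the second purpose is only partly met. Independent graphs embedded by classical OMNI differ from each other as if they had edge correlation $3/4$, and this can hide real changes in a network time series. They regarded some induced correlation as unavoidable in a simultaneous embedding, and proposed adapting OMNI so that it reproduces the correlation of separately embedded and aligned graphs. Pantazis, Trosset, Frost, Priebe and Lyzinski \cite{source} made this an optimization problem over the Omnibus weights. Within their WOMNI class, they proved that a flat correlation induced on $m$ independent graphs is at least $3/4-O(1/m)$, and that classical OMNI induces the largest one. They also gave an algorithm, \texttt{corr2Omni}, that approximates a target correlation matrix.

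That optimization does not account for the first purpose, and the central limit theorem behind it cannot do so. In that limit, all constructions that give the graphs equal total weight pool them equally well. The differences appear when the signal is weak, which is when pooling is needed. This leads to two questions.
\begin{itemize}
\item[i.] Can an Omnibus matrix avoid inducing correlation altogether?
\item[ii.] For a given level of induced correlation, how much of the benefit of pooling can be kept, and which weights keep it?
\end{itemize}
The answer to the first question is yes, once negative weights are allowed, and the construction is elementary. Our main result, Theorem \ref{thm:main}, answers the second exactly. Its bounds hold for all real weights, and so for every construction in \cite{levin,importance,source}.

The analyses of OMNI in \cite{levin,importance,source}, and that of Draves and Sussman \cite{draves} for heterogeneous networks, concern signals strong enough for consistent estimation. To our knowledge, the detection threshold was not known even for classical OMNI. The transition is of Baik--Ben Arous--P\'ech\'e type \cite{bbp}. We locate it by the finite-rank perturbation method of \cite{bgn}, combined with the matrix Dyson equation and the norm bounds of \cite{lehner,bbvh,bvh}. These tools have recently given sharp thresholds for particular operators derived from message passing, in Bandeira et al.\ \cite{bcsvh} and, for multi-view Gaussian data, in Yang, Sen and Lu \cite{ysl}. Optimal design within a family of spectral methods has a precedent in phase retrieval \cite{lal}, where the unknown is a scalar function. The new step here is to optimize over all matrix coefficients of the Dyson equation, which need not commute, under a constraint on the induced correlation.

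\subsection{Omnibus Embeddings}

Throughout, $m\ge2$ is fixed and $k=m-1$. We write $\one\in\R^m$ for the all-ones vector, $J=\one\one^T$, $e=\one/\sqrt m$ and $H=I-ee^T$. The mean of the adjacency matrices $\bA^{(1)},\dots,\bA^{(m)}$ is $\bar\bA$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

\begin{defn}[Real Omnibus matrix]\label{def:omni}
\emph{Real Omnibus weights} are real symmetric $m\times m$ matrices $\bC=(C^{(1)},\dots,C^{(m)})$ with $\sum_qC^{(q)}=J$. Their Omnibus matrix is
\[
\fM=\sum_{q=1}^mC^{(q)}\otimes\bA^{(q)}\in\R^{mn\times mn}.
\]
Their matrix of row sums $\cA=[\alpha(s,q)]$ has $q$-th column $C^{(q)}\one$, so that $\cA\one=m\one$.
\end{defn}

The \emph{generalized} Omnibus matrices of \cite{importance,source} are those with nonnegative weights and $\alpha(s,q)<\alpha(s,s)$ for $q\ne s$. Among these, the \emph{WOMNI} matrices are those whose $(s,t)$ block involves only $\bA^{(s)}$ and $\bA^{(t)}$. \emph{Classical OMNI} has blocks $(\bA^{(s)}+\bA^{(t)})/2$.

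The embedding into $\R^d$ is $\bhX=\hat U|\hat S|^{1/2}$, where the diagonal matrix $\hat S$ holds the $d$ eigenvalues of $\fM$ of largest modulus and $\hat U$ holds orthonormal eigenvectors for them. The $s$-th $n\times d$ blocks $\hat U^{(s)}$ and $\bhX^{(s)}$ belong to graph $s$.

\begin{defn}[Joint Random Dot Product Graph \cite{importance}]\label{def:jrdpg}
Let $\bX\in\R^{n\times d}$ have rows $X_i^T$, let $\bP=\bX\bX^T$ have entries in $[0,1]$, and let $\bR$ be a positive definite $m\times m$ correlation matrix. Given $\bX$, the symmetric hollow matrices $\bA^{(q)}$ have independent edge vectors $(A^{(1)}_{ij},\dots,A^{(m)}_{ij})\in\{0,1\}^m$, $i<j$. The law of an edge vector is a function of $P_{ij}$, with mean $P_{ij}\one$ and covariance $P_{ij}(1-P_{ij})\bR$. We call $\bR$ the \emph{inherent correlation}.
\end{defn}

The following limit theorem is due to \cite{importance} for generalized Omnibus matrices. Appendix \ref{app:clt} checks that the signs of the weights play no role.

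\begin{proposition}\label{prop:clt}
Let the $X_i$ be i.i.d.\ with law $F$, and let $\Delta=\E X_1X_1^T$ be invertible. For any real Omnibus weights there are orthogonal matrices $\mathcal Q_n$ such that, for fixed $i$,
\[
\Big(\sqrt n\,(\bhX^{(s)}\mathcal Q_n-\bX)_i\Big)_{s=1}^m
\ \Longrightarrow\ \int N\big(0,\ m^{-2}\cA\bR\cA^T\otimes\Sigma(x)\big)\,dF(x),
\]
where $\Sigma(x)=\Delta^{-1}\E[x^TX_1(1-x^TX_1)X_1X_1^T]\Delta^{-1}$.
\end{proposition}

As in \cite{source}, the \emph{induced correlation} $\fr_{s,t}$ is defined by writing the limiting covariance of the difference between blocks $s$ and $t$ as $2(1-\fr_{s,t})\Sigma(x)$. Equivalently, $\fR=[\fr_{s,t}]$ is the unique symmetric matrix with unit diagonal such that
\begin{equation}\label{eq:induced}
H\fR H=m^{-2}H\cA\bR\cA^TH.
\end{equation}
It depends only on $\bC$ and $\bR$. A matrix $\fR$ or $\bR$ is \emph{flat} if its off-diagonal entries are equal. We write $\bar\fr$ for the mean off-diagonal entry of $\fR$, and put
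\begin{equation}\label{eq:theta}
\theta=1-\bar\fr=\tr(H\fR H)/k\ \ge0 .
\end{equation}
Thus $\fR$ is flat exactly when $H\fR H=\theta H$.

\section{Correlation--accuracy analysis}

To see how well given weights pool the graphs, we let some eigenvalues of $\bP$ be of the same order as the noise.

\begin{defn}[Balanced sequence]\label{def:balanced}
Fix $d$ and $\bR$. A sequence of models as in Definition \ref{def:jrdpg}, with deterministic $\bX$, is \emph{balanced} if there are numbers $\delta_n$ with $\delta_n/\log^4n\to\infty$ such that:
\begin{itemize}
\item[i.] $P_{ij}(1-P_{ij})=O(\delta_n/n)$ and $\sum_{j\ne i}P_{ij}(1-P_{ij})=(1+o(1))\delta_n$, uniformly in the indices;
\item[ii.] $\bP=\sqrt{\delta_n}\sum_{a=1}^d\lambda_{a,n}u_au_a^T$, where the $u_a$ are orthonormal, $\|u_a\|_\infty=O(n^{-1/2})$, and $\lambda_{a,n}\to\lambda_a$ with $\infty\ge\lambda_1\ge\dots\ge\lambda_d>0$.
\end{itemize}
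We call $\lambda_a$ the \emph{signal strength} of the direction $u_a$.
\end{defn}

The basic example is the stochastic blockmodel with two equal communities, dense or sparse, with edge probability $p+\epsilon$ within communities and $p-\epsilon$ between them. There $\delta_n=np(1-p)$ and $\lambda_1=\infty$, and the community direction has strength $\lambda_2=\lim n\epsilon/\sqrt{\delta_n}$ when this limit is finite and positive.

\begin{theorem}\label{thm:bbp}
For any real Omnibus weights there are numbers $z_+,\lambda_c>0$ and functions $\omega,\bar\omega:(\lambda_c,\infty)\to(0,1]$, depending only on $\bC$ and $\bR$, with the following properties. For every balanced sequence and every $a$ with $\lambda_a<\infty$, in probability:
\begin{itemize}
\item[i.] The $a$-th largest eigenvalue of $\fM/(m\sqrt{\delta_n})$ converges. Its limit is the bulk edge $z_+$ if $\lambda_a\le\lambda_c$, and is larger if $\lambda_a>\lambda_c$.
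\item[ii.] If $\lambda_a<\lambda_c$, then $u_a^T\hat U^{(s)}\to0$ for every graph $s$. If $\lambda_a>\lambda_c$, then $\|\hat U^T(e\otimes u_a)\|^2\to\omega(\lambda_a)$.
\item[iii.] Let $\lambda_a>\lambda_c$, and average the $m$ blocks of the eigenvector for the $a$-th largest eigenvalue. The squared cosine of the angle between this average and $\operatorname{span}\{u_b:\lambda_b=\lambda_a\}$ tends to $\bar\omega(\lambda_a)$.
\end{itemize}
\end{theorem}

We call $\lambda_c$ the \emph{threshold}, $\omega$ the \emph{joint accuracy} and $\bar\omega$ the \emph{pooled accuracy}. By convention both accuracies are zero on $(0,\lambda_c]$. Formulas for all three are in Eq.\ \eqref{eq:defs}, and the proof is in Appendix \ref{app:bbp}. Question ii can now be stated precisely.

\begin{itemize}
\item[]\textbf{Correlation--accuracy optimization problem:} Given $\bR$ and $\bar\fr$, minimize $\lambda_c$, and maximize $\omega(\lambda)$ and $\bar\omega(\lambda)$, over all real Omnibus weights with mean induced correlation $\bar\fr$.
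\end{itemize}

\subsection{Additive OMNI matrices}

Put
\[
v=\frac1{\one^T\bR^{-1}\one},\qquad w=v\,\bR^{-1}\one,\qquad\tilde\bA=\sum_qw_q\bA^{(q)}.
\]
Then $\tilde\bA$ is the weighted mean of least variance, and $v$ is its variance relative to that of one graph. If $\bR$ has constant row sums then $\tilde\bA=\bar\bA$. For independent graphs $v=1/m$.

\begin{defn}\label{def:additive}
An Omnibus matrix is \emph{additive} if, for some $m\times m$ matrix $\Gamma$ with $\Gamma=H\Gamma H$, its blocks are
\[
\fM_{s,t}=\tilde\bA+\sum_q(\Gamma_{sq}+\Gamma_{tq})\bA^{(q)}.
\]
\end{defn}

Here $\cA=m(\one w^T+\Gamma)$, so Eq.\ \eqref{eq:induced} becomes $H\fR H=\Gamma\bR\Gamma^T$. In particular $\Gamma=\sqrt\theta\,(H\bR H)^{-1/2}$, with the inverse taken on $\one^\perp$, induces the flat correlation $1-\theta$. When $\bR$ is flat with off-diagonal entry $\rho$, this is the family
\begin{equation}\label{eq:family}
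\fM^\gamma_{s,t}=\gamma\big(\bA^{(s)}+\bA^{(t)}\big)+(1-2\gamma)\bar\bA,
\qquad\theta=\gamma^2(1-\rho).
\end{equation}
Classical OMNI is the member $\gamma=1/2$.

The member $\gamma=1$ answers question i. It has $\cA=mI$, so for every $\bR$, known or not, the covariance in Proposition \ref{prop:clt} is $\bR\otimes\Sigma(x)$ and $\fR=\bR$.

\subsection{Accuracy bounds}

For $\lambda>0$ and $\theta\ge0$, put $\nu=v/\lambda^2$ and let $\xi$ be the unique nonnegative root of
\begin{equation}\label{eq:xi}
\frac{\xi\,(1+\nu+k\xi)}{1+\xi}=\frac{\theta}{m\lambda^2}.
\end{equation}
After multiplication by $\lambda^2$, the left side increases with both $\xi$ and $\lambda$. So $\xi$ is strictly increasing in $\theta$ and nonincreasing in $\lambda$. Hence $\nu+k\xi^2$ decreases strictly from $\infty$ to $0$ as $\lambda$ grows. Let $\lambda_*(\theta)$ be the value of $\lambda$ at which it equals $1$, and define
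\begin{equation}\label{eq:Omega}
\bar\Omega_\theta(\lambda)=(1-\nu-k\xi^2)_+,\qquad
\Omega_\theta(\lambda)=\bar\Omega_\theta(\lambda)\Big(1+\frac{k\xi(1+\xi)}{1+\nu+k\xi}\Big)^{-1}.
\end{equation}
As $\theta$ grows, $\lambda_*$ increases strictly, and $\Omega_\theta(\lambda)$ and $\bar\Omega_\theta(\lambda)$ decrease strictly until they vanish.

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge2$, let $\bR$ be positive definite, and consider any real Omnibus weights with mean induced correlation $1-\theta$.
\begin{itemize}
\item[i.] We have $\lambda_c\ge\lambda_*(\theta)$, and for all $\lambda>0$,
\[
\omega(\lambda)\le\Omega_\theta(\lambda),\qquad\bar\omega(\lambda)\le\bar\Omega_\theta(\lambda).
\]
\item[ii.] If the weights are additive and $\fR$ is flat, all these bounds are equalities. Such weights exist for every $\theta\ge0$.
\item[iii.] Let $\theta>0$. If $\lambda_c=\lambda_*(\theta)$, or if either accuracy bound is an equality at a single $\lambda>\lambda_*(\theta)$, then the weights are additive and $\fR$ is flat.
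\end{itemize}
\end{theorem}

The optimal weights therefore do not depend on the unknown signal strengths. They are optimal for all latent directions at once, and the optimal values depend on $\bR$ only through $v$. Flatness, which is imposed as a constraint in \cite{source}, is here forced by optimality.

The proof is in Appendix \ref{app:main}. For general weights the Dyson equation has no explicit solution. We conjugate the weights by the unknown solution and extract one scalar $x$. The induced correlation forces $x\ge\xi$, and a Schwarz inequality for positive maps bounds both accuracies in terms of $x$.

\subsection{The cost of lowering the correlation}

At $\theta=0$ the optimum is attained by embedding $\tilde\bA$, with threshold $\sqrt v$. The mean of $\ell$ independent graphs thus has threshold $\ell^{-1/2}$, and we call $m_{\rm eff}=\lambda_c^{-2}$ the \emph{effective sample size} of an Omnibus matrix. This differs from the notion in \cite{importance}, which concerns strong signals. The next two corollaries are proved in Appendix \ref{app:cor}.

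\begin{corollary}\label{cor:price}
For $\theta>0$,
\[
v+\frac\theta m-2\sqrt{\frac{v\theta}{mk}}\ \le\ \lambda_*(\theta)^2\ <\ v+\frac\theta m .
\]
So for independent graphs and fixed $\bar\fr<1$, the largest effective sample size exceeds $m/(2-\bar\fr)$ and is asymptotic to it as $m\to\infty$. For $\bar\fr=0$ it equals
\[
\frac m2+\frac m{1+\sqrt{8m-7}},
\]
and it is attained by the blocks $\bA^{(s)}+\bA^{(t)}-\bar\bA$.
\end{corollary}

In \cite{source}, classical OMNI is the worst WOMNI matrix as measured by flat correlation. As measured by accuracy, it is the unique best one.

\begin{corollary}\label{cor:classical}
Let $\bR$ be flat with off-diagonal entry $\rho$. Classical OMNI attains the bounds of Theorem \ref{thm:main} with $\theta=(1-\rho)/4$. Consider any other WOMNI matrix, or more generally any other generalized Omnibus matrix with $\bar\fr\le(3+\rho)/4$. Its threshold is strictly larger than the classical one, and both of its accuracies are strictly smaller at every signal strength above the classical threshold.
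\end{corollary}

\section{The correlation--to--OMNI problem with real weights}

The second problem of \cite{source} prescribes the whole matrix $\fR$. Over real weights it needs no numerical optimization.

\begin{theorem}\label{thm:c2o}
Let $\bR$ be positive definite. A symmetric matrix $\fR$ with unit diagonal is induced by some real Omnibus weights if and only if $H\fR H\succeq0$. In particular, every correlation matrix is induced. The additive matrix with
\[
\Gamma=(H\fR H)^{1/2}(H\bR H)^{-1/2}
\]
induces $\fR$, and its threshold satisfies $\lambda_c^2\le v+\|H\fR H\|/m$.
\end{theorem}

The proof is in Appendix \ref{app:c2o}. This upper bound involves the largest eigenvalue of $H\fR H$ on $\one^\perp$, while the lower bound in Corollary \ref{cor:price} involves the mean eigenvalue $\theta$.

\section{Examples}

\subsection{Independent graphs}

The table gives $m_{\rm eff}/m$ for $\bR=I$. Its entries are computed from Eq.\ \eqref{eq:xi} and are not simulated.
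\begin{center}
\begin{tabular}{lc|ccccc}
 & $\bar\fr$ & $m=2$ & $10$ & $30$ & $100$ & $m\to\infty$\\\hline
Mean graph ($\gamma=0$) & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Classical OMNI ($\gamma=1/2$) & $3/4$ & $0.983$ & $0.924$ & $0.884$ & $0.851$ & $4/5$\\
Decorrelated OMNI ($\gamma=1$) & $0$ & $0.750$ & $0.605$ & $0.561$ & $0.534$ & $1/2$\\
Separate embeddings & $0$ & $0.500$ & $0.100$ & $0.033$ & $0.010$ & $0$
\end{tabular}
\end{center}
The last two rows have the same limit law when the signal is strong and the separate embeddings are aligned. When the signal is weak and $m=30$, the joint embedding has the detection threshold of a mean of nearly $17$ graphs.

\subsection{Correlated graphs}

Suppose $\bR$ has nonnegative entries and constant row sums, as it does for a flat $\rho\ge0$. Then $\|\bR\|=mv$. Theorem \ref{thm:c2o} with $\fR=\bR$ gives $\Gamma=H$, which is again the matrix $\fM^1$, and $\lambda_c^2\le2v$. So $\fM^1$ preserves $\bR$ exactly, needs no estimate of it, and keeps at least half the effective sample size of the mean graph.

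\section{Conclusion and future work}

Omnibus embeddings need not induce correlation, but the best attainable accuracy falls with every reduction of $\bar\fr$. Theorem \ref{thm:main} gives the exact exchange between the two. For flat inherent correlation, it reduces the choice among order $m^3$ weights to the single parameter $\gamma$ in Eq.\ \eqref{eq:family}.

Our bounds concern the Omnibus class of Definition \ref{def:omni} and are not information-theoretic. They do not cover the unfolded embedding of \cite{uase}, or procedures that embed the mean graph and then treat each graph in a second stage.

Three problems remain open within the class. For a prescribed non-flat $\fR$ we have bounded the best threshold on both sides but have not found it. For flat $\bR$ and $\bar\fr<(3+\rho)/4$, we have not found the optimum over nonnegative weights. Finally, we assumed common latent positions and a variance profile with nearly constant row sums. We do not know whether additive matrices remain optimal under degree heterogeneity or in the model of \cite{draves}.

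\appendix
\section{Proofs}

We begin with Proposition \ref{prop:clt}. We then put the weights in a normal form, define the threshold and the accuracies, and prove Theorem \ref{thm:bbp}. The remaining proofs are deterministic and involve only $m\times m$ matrices.

\subsection{Proof of Proposition \ref{prop:clt}}\label{app:clt}

We use the standard expansion for spectral embeddings; see \cite{survey}. Put $Z=\one\otimes\bX$ and $\cE=\fM-ZZ^T=\sum_qC^{(q)}\otimes(\bA^{(q)}-\bP)$. The usual norm bound for matrices with bounded independent entries gives $\|\cE\|=O_P(\sqrt n)$, and Chebyshev's inequality gives $\|Z^T\cE Z\|=O_P(n)$. Since $Z^TZ/n\to m\Delta$, Weyl's inequality shows that the diagonal entries of $\hat S$ are positive and of order $n$, with probability tending to one. Then
\[
\bhX=\fM\bhX\hat S^{-1}=ZK+\cE\bhX\hat S^{-1},\qquad K=Z^T\bhX\hat S^{-1}=O_P(1).
\]
The term $\cE\bhX\hat S^{-1}$ has norm $O_P(1)$, so $\bhX^T\cE\bhX=O_P(n)$. Hence
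\[
K^TK=\hat S^{-1}\bhX^T(\fM-\cE)\bhX\hat S^{-1}=I+O_P(1/n).
\]
Choose the orthogonal matrix $\mathcal Q_n$ with $K\mathcal Q_n=(KK^T)^{1/2}=I+O_P(1/n)$, and put $Y=\bhX\mathcal Q_n$. Then $Y=ZK\mathcal Q_n+\cE Y(Y^TY)^{-1}$ and $\|Y-Z\|=O_P(1)$. It follows that $\|Y(Y^TY)^{-1}-Z(Z^TZ)^{-1}\|=O_P(1/n)$, and so
\[
\big\|Y-Z-\cE Z(Z^TZ)^{-1}\big\|_F=O_P(n^{-1/2}).
\]
The law of this remainder is invariant under relabeling the vertices, so the $m$ rows of a fixed vertex are $O_P(1/n)$. Block $s$ of $\cE Z(Z^TZ)^{-1}$ is $m^{-1}\sum_q\alpha(s,q)(\bA^{(q)}-\bP)\bX(\bX^T\bX)^{-1}$. Given $X_i=x$, the vectors $((A^{(q)}_{ij}-P_{ij})X_j)_{q=1}^m$, $j\ne i$, are i.i.d.\ and centered with covariance $\bR\otimes\Delta\Sigma(x)\Delta$. The multivariate central limit theorem completes the proof. \qed

\subsection{A normal form and its Dyson equation}\label{app:dyson}

Write $\bR=LL^T$, where $L$ has columns $L_0,\dots,L_k$ and $L_0=\sqrt v\,\one$. One can take $L=\bR^{1/2}O$, with $O$ orthogonal and having first column $\sqrt v\,\bR^{-1/2}\one$. Set
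\[
D_j=\frac1m\sum_qL_{qj}C^{(q)},\qquad b_j=HD_je,\qquad\eta(Z)=\sum_{j=0}^kD_jZD_j.
\]
The $D_j$ determine the weights, and $\sum_qC^{(q)}=J$ says exactly that $D_0=\sqrt v\,ee^T$. Since $D_je=m^{-3/2}\cA L_j$ and $b_0=0$, Eqs.\ \eqref{eq:induced} and \eqref{eq:theta} give
\begin{equation}\label{eq:B}
\sum_{j=1}^kb_jb_j^T=\frac1mH\fR H,\qquad\sum_{j=1}^k\|b_j\|^2=\frac{k\theta}m.
\end{equation}
Moreover,
\begin{equation}\label{eq:add}
\text{the weights are additive}\iff D_j=eb_j^T+b_je^T\ \text{ for }j=1,\dots,k.
\end{equation}
Indeed, $L^Tw=vL^{-1}\one=(\sqrt v,0,\dots,0)^T$, so additive weights have this form with $b_j=\Gamma L_j/\sqrt m$. Conversely, any $b_1,\dots,b_k\perp e$ arise from $\Gamma=\sqrt m\,[\,0\,|\,b_1|\cdots|\,b_k]L^{-1}$, which satisfies $\Gamma=H\Gamma H$.

Let $\sigma_0,\dots,\sigma_k$ be free standard semicircular elements in a $C^*$-algebra with faithful trace $\tau$. Thus $\tau(\sigma_{j_1}\cdots\sigma_{j_\ell})$ counts the noncrossing pairings of $\{1,\dots,\ell\}$ that match equal indices. Put
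\[
\sS=\sum_{j=0}^kD_j\otimes\sigma_j,\qquad z_+=\|\sS\|>0,\qquad\sE=\mathrm{id}\otimes\tau.
\]
The spectrum of $\sS$ is symmetric about zero. For $z\in\mathbb C\setminus[-z_+,z_+]$ and a symmetric $m\times m$ matrix $B$, identified with $B\otimes1$, define
\[
G(z)=\sE\big[(z-\sS)^{-1}\big],\quad g(z)=e^TG(z)e,\quad G_B(z)=\sE\big[(z-\sS)^{-1}B(z-\sS)^{-1}\big].
\]
We have $G(-z)=-G(z)$ and $G_I=-G'$. On $(z_+,\infty)$ the matrix $G(z)$ is real and positive definite, and it decreases strictly to $0$. The quantities in Theorem \ref{thm:bbp} are
\begin{equation}\label{eq:defs}
\lambda_c=\lim_{z\downarrow z_+}\frac1{g(z)},\qquad
\omega(\lambda)=\frac{g(z)^2}{e^TG_I(z)e},\qquad
\bar\omega(\lambda)=\frac{g(z)^2}{e^TG_{ee^T}(z)e},
\end{equation}
where in the last two formulas $\lambda>\lambda_c$ and $z=z(\lambda)>z_+$ solves $g(z)=1/\lambda$.

We use three published results.
\begin{itemize}
\item[(F1)] \emph{The Dyson equation} \cite{ht}, extended to real arguments by continuity. For symmetric $Z\succ z_+I$, the matrix $G=\sE[(Z-\sS)^{-1}]$ satisfies $G^{-1}+\eta(G)=Z$.
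\item[(F2)] \emph{Lehner's formula} \cite[Corollary 1.5]{lehner}; see also \cite[Eq.\ (1.6)]{bcsvh}. We have $z_+=\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\eta(Z))$.
\item[(F3)] \emph{Sharp matrix concentration} \cite[Section 2.3]{bvh}, combined with Lehner's formula. Let $N$ be a sum of independent centered symmetric matrices of order $mn$, with $\|\E N^2\|=O(1)$. Suppose the summands have norm $o(\log^{-2}n)$ uniformly, and the covariance matrix of the entries of $N$ has norm $o(\log^{-3}n)$. Then $\|N\|\le\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\E[NZN])+o_P(1)$.
\end{itemize}

For $Z\succ0$, define a map on symmetric $m\times m$ matrices by
\[
T_Z(Y)=\sum_{j=0}^kK_jYK_j,\qquad K_j=Z^{1/2}D_jZ^{1/2}.
\]
This is a version of the saturated self-energy operator of \cite{aek}. It preserves $\preceq$ and is self-adjoint for $\langle Y,Y'\rangle=\tr(YY')$. Its norm for this inner product satisfies
\begin{equation}\label{eq:crit}
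T_Z(Y)\prec Y\ \text{ for some }Y\succ0\quad\Longrightarrow\quad\|T_Z\|<1.
\end{equation}
Indeed, $T_Z^\ell(Y)\to0$ geometrically, and every symmetric matrix lies between two multiples of $Y$.

\begin{lemma}\label{lem:dyson}
\textup{(a)} Let $z>z_+$. Put $G=G(z)$, $g=g(z)=1/\lambda$, $T=T_G$, $f=G^{1/2}e/\sqrt g$ and $\Pi=ff^T$. Then $\|T\|<1$, $\tr G\le2m/z$, and
\begin{equation}\label{eq:acc}
\frac1{\bar\omega(\lambda)}=\langle\Pi,(1-T)^{-1}\Pi\rangle,\qquad
\frac1{\omega(\lambda)}=\frac{2\langle\Pi,(1-T)^{-1}I\rangle-1}{zg}.
\end{equation}
\textup{(b)} Conversely, if $Z\succ0$ satisfies $Z^{-1}+\eta(Z)=zI$ and $\|T_Z\|<1$, then $z>z_+$ and $Z=G(z)$.
\end{lemma}

\begin{proof}
(a) Differentiating (F1) along $zI-\epsilon B$ at $\epsilon=0$ gives $G_B=G(B+\eta(G_B))G$. So $Y_B=G^{-1/2}G_BG^{-1/2}$ satisfies
\[
Y_B-T(Y_B)=G^{1/2}BG^{1/2}.
\]
Taking $B=I$ and using \eqref{eq:crit} gives $\|T\|<1$. Also (F1) reads $zG=I+T(I)$, whence $z\tr G=m+\langle I,T(I)\rangle\le2m$. Now $e^TG_Be=g\langle\Pi,Y_B\rangle$. The matrix $G^{1/2}BG^{1/2}$ equals $g\Pi$ for $B=ee^T$, and equals $(1+T)(I)/z$ for $B=I$. Substituting in \eqref{eq:defs}, and using $(1-T)^{-1}(1+T)=2(1-T)^{-1}-1$, gives \eqref{eq:acc}.

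(b) Let $Y=(1-T_Z)^{-1}I$. The derivative of $Z^{-1}+\eta(Z)$ in the direction $Z^{1/2}YZ^{1/2}$ is $-Z^{-1}\prec0$. So (F2) gives $z>z_+$. With $G=G(z)$, subtracting the two Dyson equations gives $Z-G=Z\eta(Z-G)G$. Hence $\Xi=Z^{-1/2}(Z-G)G^{-1/2}$ satisfies
\[
\Xi=\sum_j(Z^{1/2}D_jZ^{1/2})\,\Xi\,(G^{1/2}D_jG^{1/2}).
\]
Iterating $\ell$ times and applying Cauchy--Schwarz,
$\|\Xi\|\le\|T_Z^\ell(I)\|^{1/2}\|\Xi\|\,\|T_G^\ell(I)\|^{1/2}\to0$.
\end{proof}

By part (a) and monotonicity, $G(z)$ has a finite positive definite limit $G(z_+)$ as $z\downarrow z_+$. This limit solves the Dyson equation at $z_+$, and $\lambda_c=1/g(z_+)>0$. We set $z(\lambda_c)=z_+$.

\subsection{Proof of Theorem \ref{thm:bbp}}\label{app:bbp}

All limits of random quantities are in probability. Put
\[
W_j=\delta_n^{-1/2}\sum_q(L^{-1})_{jq}\big(\bA^{(q)}-\E\bA^{(q)}\big),\qquad N=\sum_{j=0}^kD_j\otimes W_j.
\]
Entries at different vertex pairs are independent. The entries of $W_0,\dots,W_k$ at a pair $\{i,i'\}$ are centered, uncorrelated and $O(\delta_n^{-1/2})$. Their common variance is $P_{ii'}(1-P_{ii'})/\delta_n=O(1/n)$, and these variances have row sums $1+o(1)$.

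\medskip\noindent\emph{Step 1: the norm of the noise.}
The matrix $N$ is a sum over vertex pairs of independent terms of norm $O(\delta_n^{-1/2})$, and its entry covariance matrix has norm $O(1/n)$. Also $\E[N(Z\otimes I_n)N]=\eta(Z)\otimes I_n+o(1)$ for fixed $Z$. Apply (F3) with the test matrix $G(z_+)\otimes I_n$. This gives $\|N\|\le z_++o_P(1)$.

\medskip\noindent\emph{Step 2: moments.}
For any fixed $j_1,\dots,j_\ell$, we claim that
\begin{equation}\label{eq:mom}
u_a^TW_{j_1}\cdots W_{j_\ell}u_b\to1_{\{a=b\}}\,\tau(\sigma_{j_1}\cdots\sigma_{j_\ell}),\qquad
\frac1n\tr(W_{j_1}\cdots W_{j_\ell})\to\tau(\sigma_{j_1}\cdots\sigma_{j_\ell}).
\end{equation}
Expand either quantity over walks of length $\ell$. Each walk has a coefficient $O(1/n)$, and has mean zero unless it uses each of its edges at least twice. A product of $r\ge2$ entries at one pair has mean $O(n^{-1}\delta_n^{-(r-2)/2})$. So the walks with $n_V$ distinct vertices and $n_E$ distinct edges contribute $O(n^{n_V-n_E-1}\delta_n^{-(\ell-2n_E)/2})$ to the mean.

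Since $n_V\le n_E+1$, only walks that cross each edge of a tree exactly twice survive. These walks are closed, and their shapes correspond to the noncrossing pairings. A shape has nonzero mean only if its pairing matches equal indices $j$. Summing the vertex labels from the leaves to the starting vertex $i$ then gives $1+o(1)$, uniformly in $i$. As $\sum_i|u_a(i)u_b(i)|\le1$, the means converge as claimed.

A pair of walks contributes to the variance only if the walks share an edge and together use each edge at least twice. Their union is then connected, and their coefficient is $O(n^{-2})$. The same count bounds the variance by $O(1/n)$, which proves \eqref{eq:mom}.

Let $\varphi_1,\varphi_2$ be continuous near $[-z_+,z_+]$, let $p,p'\in\R^m$, and let $B$ be an $m\times m$ matrix. Step 1, \eqref{eq:mom} and polynomial approximation give
\begin{equation}\label{eq:iso}
(p\otimes u_a)^T\varphi_1(N)(B\otimes I_n)\varphi_2(N)(p'\otimes u_b)\to1_{\{a=b\}}\,p^T\sE[\varphi_1(\sS)B\varphi_2(\sS)]p'.
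\end{equation}
The trace limit in \eqref{eq:mom} and the faithfulness of $\tau$ show that, for each $\epsilon>0$, a positive fraction of the eigenvalues of $N$ exceed $z_+-\epsilon$.

\medskip\noindent\emph{Step 3: eigenvalues.}
Subtract $ee^T\otimes\diag(\bP)/\sqrt{\delta_n}$ from $N$. This matrix has norm $o(1)$, so the conclusions above about $N$ remain true. Now
\[
M:=\frac{\fM}{m\sqrt{\delta_n}}=N+U\Lambda_nU^T,\qquad U=e\otimes[u_1|\cdots|u_d],\quad\Lambda_n=\diag(\lambda_{a,n}).
\]
By \eqref{eq:iso}, $g_n(z):=U^T(z-N)^{-1}U\to g(z)I_d$ for $z\notin[-z_+,z_+]$. For real $z>\|N\|$, taking Schur complements shows that the number of eigenvalues of $M$ above $z$ equals the number of positive eigenvalues of $g_n(z)-\Lambda_n^{-1}$. For all but finitely many $z>z_+$, this number therefore tends to $\#\{a:\lambda_ag(z)>1\}$. Since $M\succeq N$, the $d$ largest eigenvalues of $M$ are at least $z_+-o_P(1)$, and the smallest is at least $-z_+-o_P(1)$. This proves part i, with limit $z(\lambda_a)$ when $\lambda_a>\lambda_c$.

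\medskip\noindent\emph{Step 4: joint accuracy.}
Let $\lambda_a\ne\lambda_c$ and let $p\in\R^m$ be a unit vector. By the Woodbury identity and \eqref{eq:iso}, for nonreal $z$,
\[
(p\otimes u_a)^T(z-M)^{-1}(p\otimes u_a)\to p^TG(z)p+\frac{(p^TG(z)e)^2}{1/\lambda_a-g(z)}.
\]
The limit is asymptotic to $1/z$ at infinity. So the spectral measure of $M$ at $p\otimes u_a$ converges weakly to the probability measure with this Stieltjes transform.

The transform stays bounded as real $z$ approaches $\pm z_+$ from outside, because $G$ is bounded there, $g(z_+)\ne1/\lambda_a$, and $g<0$ on the left. So the limit measure has no atoms at $\pm z_+$. If $\lambda_a<\lambda_c$, it has no mass outside $[-z_+,z_+]$. If $\lambda_a>\lambda_c$ and $p=e$, its mass there is one atom at $z(\lambda_a)$, of size $-g^2/g'=\omega(\lambda_a)$.

Fix a small $\epsilon>0$. By Step 3, with probability tending to one, the embedding selects every eigenvalue of $M$ above $z_++\epsilon$, and any others it selects lie within $\epsilon$ of $\pm z_+$. Letting $\epsilon\to0$ proves part ii.

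\medskip\noindent\emph{Step 5: pooled accuracy.}
Let $\hat u$ be a unit eigenvector of $M$ with eigenvalue $\hat z\to z=z(\lambda_a)$, and put $r=\Lambda_nU^T\hat u$. Then $Ur=(\hat z-N)\hat u$. So $\|r\|$ is bounded above and below, and $\hat u=(z-N)^{-1}Ur+o_P(1)$. Multiplying by $U^T$ gives $\Lambda_n^{-1}r=g(z)r+o_P(1)$. Hence $r_b\to0$ unless $\lambda_b=\lambda_a$.

The block average of $\hat u$ is proportional to $\bar u=(e^T\otimes I_n)\hat u$. By \eqref{eq:iso},
\[
u_b^T\bar u=g(z)r_b+o_P(1),\qquad\|\bar u\|^2=\|r\|^2\,e^TG_{ee^T}(z)e+o_P(1).
\]
Part iii follows from \eqref{eq:defs}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\lambda\ge\lambda_c$, and let $z=z(\lambda)$, $G=G(z)$, $g=1/\lambda$ and $\nu=vg^2$. As in Lemma \ref{lem:dyson}, let $f=G^{1/2}e/\sqrt g$, which is a unit vector, and let $\Pi=ff^T$, $K_j=G^{1/2}D_jG^{1/2}$ and $T=T_G$. Since $K_0=\sqrt\nu\,\Pi$,
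\[
T(Y)=\nu\langle\Pi,Y\rangle\Pi+T_0(Y),\qquad T_0(Y)=\sum_{j=1}^kK_jYK_j.
\]
Define
\[
V=T_0(I)=\sum_{j=1}^kK_j^2,\qquad x=\frac{f^TVf}k,\qquad\zeta=zg.
\]
The Dyson equation becomes
\begin{equation}\label{eq:Q}
Q:=zG=I+\nu\Pi+V.
\end{equation}

\noindent\emph{Step 1: lower bounds on the powers of $T_0$.}
For $\ell\ge0$ let $\mu_\ell=\langle\Pi,T_0^\ell\Pi\rangle$ and $\kappa_\ell=\langle I,T_0^\ell\Pi\rangle$. Then $\kappa_\ell\ge\mu_\ell\ge0$. For $Y\succeq0$, dropping the terms with unequal indices and applying Cauchy--Schwarz gives
\[
T_0^2(Y)\succeq\sum_{j=1}^kK_j^2YK_j^2\succeq\frac1kVYV.
\]
By induction, $T_0^{2\ell}\Pi\succeq k^{-\ell}V^\ell\Pi V^\ell$. Jensen's inequality gives $f^TV^\ell f\ge(kx)^\ell$. Therefore
\begin{equation}\label{eq:powers}
\begin{aligned}
\mu_{2\ell}&\ge k^{-\ell}(f^TV^\ell f)^2\ge(kx^2)^\ell,\\
\kappa_{2\ell+1}&=\langle V,T_0^{2\ell}\Pi\rangle\ge k^{-\ell}f^TV^{2\ell+1}f\ge kx\,(kx^2)^\ell.
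\end{aligned}
\end{equation}
Put $\mu=\sum_\ell\mu_\ell$ and $\kappa=\sum_\ell\kappa_\ell$.

Suppose first that $\lambda>\lambda_c$. Then $\|T\|<1$. Also $\|T_0\|<1$, because $0\preceq T_0^\ell(I)\preceq T^\ell(I)\to0$. The resolvent identity for the rank-one perturbation $T-T_0$ gives, for every $Y$,
\[
(1-\nu\mu)\,\langle\Pi,(1-T)^{-1}Y\rangle=\langle\Pi,(1-T_0)^{-1}Y\rangle.
\]
With $Y=\Pi$ both inner products are positive, so $\nu\mu<1$. Eq.\ \eqref{eq:acc} now reads
\begin{equation}\label{eq:acc2}
\bar\omega(\lambda)=\frac1\mu-\nu,\qquad
\frac1{\omega(\lambda)}=\frac1\zeta\Big(\frac{2\kappa}{1-\nu\mu}-1\Big).
\end{equation}
Each $\mu_\ell$ is continuous as $\lambda\downarrow\lambda_c$, so Fatou's lemma gives $\nu\mu\le1$ at $\lambda_c$. Summing \eqref{eq:powers}, we conclude for all $\lambda\ge\lambda_c$ that $kx^2<1$ and
\begin{equation}\label{eq:sums}
\frac1\nu\ge\mu\ge\frac1{1-kx^2},\qquad\kappa\ge\frac{1+kx}{1-kx^2}.
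\end{equation}

\medskip\noindent\emph{Step 2: the induced correlation forces $x\ge\xi$.}
Put
\[
y=\sqrt g\,G^{-1/2}e,\qquad\Psi=\sum_{j=1}^kK_jyy^TK_j,\qquad c=\frac{\tr\Psi}k,\qquad\pi=\|y\|^2.
\]
We have $f^Ty=1$, so $\pi\ge1$. Also $Qy=\zeta f$. Hence $y^TQy=\zeta$ and $f^TQf-\zeta=(y-f)^TQ(y-f)\ge0$. By \eqref{eq:Q}, these two facts say that
\begin{equation}\label{eq:zeta}
\pi+\nu+kc=\zeta\le1+\nu+kx.
\end{equation}
Since $D_je=g^{-1/2}G^{-1/2}K_jy$ and $G^{-1}=zQ^{-1}$, Eq.\ \eqref{eq:B} gives
\begin{equation}\label{eq:thetabound}
\frac{k\theta}{m\lambda^2}\le g^2\sum_{j=1}^k\|D_je\|^2=\zeta\tr(Q^{-1}\Psi).
\end{equation}
From $yy^T\preceq\pi I$ we get $Q\succeq I+\Psi/\pi$. The matrix $\Psi$ is positive semidefinite of rank at most $k$. Concavity of $t\mapsto t/(1+t/\pi)$, applied to its $k$ largest eigenvalues, gives
\[
\frac1k\tr(Q^{-1}\Psi)\le\frac{c\pi}{c+\pi}\le\frac{c+x^2\pi}{(1+x)^2}.
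\]
The last inequality is equivalent to $(c-x\pi)^2\ge0$. By \eqref{eq:zeta}, $c\le x-(\pi-1)/k$. As $kx^2<1$,
\[
c+x^2\pi\le x+x^2-(\pi-1)\Big(\frac1k-x^2\Big)\le x(1+x).
\]
Inserting these bounds and \eqref{eq:zeta} in \eqref{eq:thetabound}, we obtain
\[
\frac\theta{m\lambda^2}\le\frac{x(1+\nu+kx)}{1+x}.
\]
The right side is strictly increasing in $x$, so comparison with \eqref{eq:xi} gives $x\ge\xi$.

\medskip\noindent\emph{Step 3: proof of part i.}
At $\lambda=\lambda_c$, Step 2 and \eqref{eq:sums} give $\nu+k\xi^2\le\nu+kx^2\le1$. So $\lambda_c\ge\lambda_*(\theta)$.

For $\lambda\le\lambda_c$ the accuracy bounds are trivial. For $\lambda>\lambda_c$, Eqs.\ \eqref{eq:acc2}, \eqref{eq:sums} and \eqref{eq:zeta} give $0<\bar\omega(\lambda)\le1-\nu-kx^2$ and
\[
\frac1{\omega(\lambda)}\ge\frac1{1+\nu+kx}\Big(\frac{2(1+kx)}{1-\nu-kx^2}-1\Big)
=\frac1{1-\nu-kx^2}\Big(1+\frac{kx(1+x)}{1+\nu+kx}\Big).
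\]
The resulting upper bounds on $\bar\omega$ and $\omega$ are strictly decreasing in $x$. At $x=\xi$ they equal $\bar\Omega_\theta(\lambda)$ and $\Omega_\theta(\lambda)$. This proves part i.

\medskip\noindent\emph{Step 4: proof of part iii.}
In each equality case, Step 3 forces $x=\xi>0$ and $\mu=1/(1-kx^2)$ at the relevant $\lambda$. For the threshold, this holds at $\lambda=\lambda_c=\lambda_*$ because
\[
\frac1\nu\ge\mu\ge\frac1{1-kx^2}\ge\frac1{1-k\xi^2}=\frac1\nu.
\]
By \eqref{eq:powers}, it follows that $\mu_1=0$, $\mu_2=kx^2$ and $\mu_3=0$.

Since $\mu_1=\sum_{j\ge1}(f^TK_jf)^2$, each $K_jf$ with $j\ge1$ is orthogonal to $f$. So $T_0\Pi$ is positive semidefinite and supported on the $k$-dimensional space $f^\perp$. Its trace is $kx$ and its squared Frobenius norm is $\mu_2=kx^2$. Equality in Cauchy--Schwarz gives $T_0\Pi=x(I-\Pi)$. Then
\[
0=\mu_3=x^2\sum_{j=1}^k\|(I-\Pi)K_j(I-\Pi)\|_F^2.
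\]
Hence $K_j=f(K_jf)^T+(K_jf)f^T$ for $j\ge1$, and $V=kx\Pi+x(I-\Pi)$.

By \eqref{eq:Q}, $f$ is an eigenvector of $G$, and $G$ is scalar on $f^\perp$. Since $e=\sqrt g\,G^{-1/2}f$, we get $e=f$. Undoing the conjugation gives $D_j=eb_j^T+b_je^T$, with $\sum_jb_jb_j^T$ a multiple of $T_0\Pi=xH$. By \eqref{eq:add} and \eqref{eq:B}, the weights are additive and $\fR$ is flat.

\medskip\noindent\emph{Step 5: proof of part ii.}
We first treat arbitrary additive weights. An orthogonal change of the columns $L_1,\dots,L_k$ lets us assume that $b_j=\sqrt{\beta_j}\,e_j$. Here $e_1,\dots,e_k$ is an orthonormal basis of $e^\perp$, and the $\beta_j$ are the eigenvalues of $H\fR H/m$ on that space. For $\lambda,h_j>0$, let
\[
Z=\lambda^{-1}ee^T+\sum_jh_je_je_j^T,\qquad x_j=\beta_jh_j/\lambda.
\]
Then $Z^{-1}+\eta(Z)=zI$ if and only if
\begin{equation}\label{eq:scalar}
z=\lambda\Big(1+\nu+\sum_jx_j\Big),\qquad zh_j=1+x_j\quad(1\le j\le k).
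\end{equation}
The coefficients of $T_Z$ are $\sqrt\nu\,ee^T$ and $\sqrt{x_j}\,(ee_j^T+e_je^T)$. For $Y=ee^T+\sum_j(x_j+\epsilon)e_je_j^T$ we find
\[
T_Z(Y)=\Big(\nu+\sum_jx_j(x_j+\epsilon)\Big)ee^T+\sum_jx_je_je_j^T.
\]
If $\nu+\sum_jx_j^2<1$, then $T_Z(Y)\prec Y$ for small $\epsilon>0$. So \eqref{eq:crit} and Lemma \ref{lem:dyson}(b) give
\begin{equation}\label{eq:stable}
\text{\eqref{eq:scalar} and }\ \nu+\sum_jx_j^2<1\quad\Longrightarrow\quad\lambda>\lambda_c\ \text{ and }\ Z=G(z(\lambda)).
\end{equation}

Now let $\fR$ be flat, so that $\beta_j=\theta/m$, and let $\lambda>\lambda_*(\theta)$. Take $z=\lambda(1+\nu+k\xi)$ and $h_j=(1+\xi)/z$. By \eqref{eq:xi}, $x_j=\xi$, so \eqref{eq:stable} applies. Hence $\lambda_c\le\lambda_*(\theta)$, and part i gives equality.

Here $f=e$, $T_0\Pi=\xi H$ and $T_0H=k\xi\Pi$. Therefore $\mu=1/(1-k\xi^2)$, $\kappa=(1+k\xi)\mu$ and $\zeta=1+\nu+k\xi$. Substituting in \eqref{eq:acc2} gives $\bar\omega(\lambda)=\bar\Omega_\theta(\lambda)$ and $\omega(\lambda)=\Omega_\theta(\lambda)$. For $\lambda\le\lambda_*(\theta)$ all four quantities vanish. Such weights were exhibited after Definition \ref{def:additive}. \qed

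\subsection{Proofs of Corollaries \ref{cor:price} and \ref{cor:classical}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:price}]
At $\lambda=\lambda_*$ we have $k\xi^2=1-\nu$. With $\zeta=1+\nu+k\xi$, Eq.\ \eqref{eq:xi} gives
\[
\lambda_*^2-v=k\xi^2\lambda_*^2=\frac\theta m\cdot\frac{k\xi(1+\xi)}\zeta=\frac\theta m\Big(1-\frac{2\nu}\zeta\Big).
\]
It also gives $\zeta^2\ge k\xi\zeta\ge k\theta\nu/(mv)$. As $\nu\le1$, we get $0<2\nu/\zeta\le2\sqrt{mv/(k\theta)}$, which proves both bounds.

For $\bR=I$ we have $v=1/m$, and the optimal $m_{\rm eff}/m$ is the value of $\nu$ at $\lambda_*$. For $\theta=1$, Eq.\ \eqref{eq:xi} becomes $\xi(2+k\xi-k\xi^2)=(1+\xi)(1-k\xi^2)$, that is, $2k\xi^2+\xi=1$. So $\xi=2/(1+\sqrt{8m-7})$ and $\nu=(1+\xi)/2$. The matrix $\fM^1$ is additive with $\fR=I$, so it attains this value.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classical}]
Classical OMNI is additive with $\Gamma=H/2$. Its induced correlation is flat, with $\theta=\theta_0:=(1-\rho)/4$, so Theorem \ref{thm:main}(ii) applies.

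For any weights $H\cA\one=0$, so $\theta=(1-\rho)\|H\cA\|_F^2/(m^2k)$. A WOMNI matrix has $\tr\cA=m+\binom m2$, as observed in \cite{source}. Thus $\tr(H\cA)=\tr\cA-m=mk/2$. Cauchy--Schwarz gives $\|H\cA\|_F^2\ge m^2k/4$, so every WOMNI matrix has $\theta\ge\theta_0$.

Now take any generalized Omnibus matrix with $\theta\ge\theta_0$, and suppose that one of the asserted strict inequalities fails. By Theorem \ref{thm:main} and strict monotonicity in $\theta$, we have $\theta=\theta_0$, the weights are additive, and $\fR$ is flat. So $\Gamma\Gamma^T=H/4$, and $O=J/m+2\Gamma$ is orthogonal. Its entries $O_{sq}=C^{(q)}_{ss}$ are nonnegative, so $O$ is a permutation matrix. Finally $\cA=(J+mO)/2$, and the condition $\alpha(s,q)<\alpha(s,s)$ forces $O=I$. The matrix is therefore classical OMNI.
\end{proof}

\subsection{Proof of Theorem \ref{thm:c2o}}\label{app:c2o}

Eq.\ \eqref{eq:induced} shows that $H\fR H\succeq0$ is necessary. The stated $\Gamma$ satisfies $\Gamma=H\Gamma H$ and $\Gamma\bR\Gamma^T=H\fR H$, so it induces $\fR$.

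For the threshold, use the notation of Step 5 of Appendix \ref{app:main}, and let $\beta=\max_j\beta_j=\|H\fR H\|/m$. If $\beta=0$, then $\lambda_c^2=v$ by Theorem \ref{thm:main}(ii). Otherwise take $\lambda^2=v+\beta$ and $h_j=1/(z-\beta_j/\lambda)$. On $z>\beta/\lambda$, the function $z-\sum_j\beta_jh_j$ increases from $-\infty$ to $\infty$. Choose the $z$ at which it equals $\lambda+v/\lambda$. Then \eqref{eq:scalar} holds.

Put $\chi=\sum_j\beta_jh_j^2$, so that $\lambda^2\sum_jx_j^2\le\beta\chi$. By \eqref{eq:scalar}, $z\chi=\lambda\sum_jx_j(1+x_j)$, and hence
\[
\lambda z(\chi-1)=\lambda^2\sum_jx_j^2-\lambda^2-v<\beta(\chi-1).
\]
Since $\lambda z>\beta$, this forces $\chi<1$. Therefore $\sum_jx_j^2<\beta/\lambda^2=1-\nu$, and \eqref{eq:stable} gives $\lambda_c^2<v+\beta$. \qed

\end{document}
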